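# A Short Proof of the Dimension Formula for a Bayesian Graphical Model with a Hidden Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of the theorem of Settimi and Smith that, in a discrete chain $Y_1\to Y_2\to Y_3$ whose middle variable is hidden and has $r$ states, the parameters explaining a regular margin form a space of dimension $r(r-1)$. The reason is that $r$ rows of $p(Y_2|Y_1)$ vary freely and determine everything else. The margin must have rank $r$, a condition which the original statement leaves implicit. We show that the formula fails at every other regular margin, so our proof covers all the cases in which it is true.

## 1 Introduction

When a node of a Bayesian network is never observed, many parameter values may give the same distribution to the data. The dimension of this set enters the penalties used in model selection (Geiger et al. 1996, Kočka and Zhang 2002), and it counts the directions along which inference rests on the prior alone.

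Settimi and Smith (1998, Theorem 1) state that this dimension is $r(r-1)$ for the chain $Y_1\to Y_2\to Y_3$, where the hidden variable $Y_2$ has $r$ states, fewer than either observed variable. They treat $r=2$ by inserting a second hidden node, and refer for the general case to a companion work, which we have not consulted.

Several other routes to this number are known. Fienberg et al. (2007) obtain its generic value from the dimension of a determinantal variety. Mond et al. (2003) identify the space of explanations with a space of simplices nested between two polytopes. The shortest argument we know is by change of basis, and is familiar in latent budget analysis and nonnegative matrix factorisation (de Leeuw et al. 1990, Laurberg et al. 2008, Krone and Kubjas 2019). It fixes one stochastic factorisation $A_0B_0$ of $p(Y_3|Y_1)$ and, written in full, has four steps:

1. every other factorisation is $(A_0Q,Q^{-1}B_0)$, by the uniqueness theorem for rank factorisations;
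2. the matrix $Q$ must have unit row sums;
3. the factorisation determines $Q$ uniquely and continuously;
4. positivity leaves room for an open set of matrices $Q$.

We dispense with the reference factorisation and with $Q$, and take as coordinates a square block of $p(Y_2|Y_1)$ itself. Step 1 becomes a single cancellation. Steps 2 and 3 disappear, because a block of rows of a conditional probability table already has unit row sums and can be read off the parameters. Only step 4 is kept, and for it we use the extra hidden node of Settimi and Smith. Our proof is thus a shortening of an argument that was already elementary, and rests on the same linear algebra.

Elimination through an invertible block is a standard device. Aoyagi and Watanabe (2005) and Hayashi et al. (2026) apply it to the singularities of matrix products, and Carlini and Rapallo (2009) parametrise tables of rank two through two of their columns.

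## 2 The parameter space and the theorem

Let $Y_i$ have $r_i$ states, write $r=r_2$, and assume $r<\min(r_1,r_3)$. Inequalities between matrices are entrywise and $\mathbf 1$ is a column of ones. A matrix $A$ is *stochastic* if $A\ge0$ and $A\mathbf 1=\mathbf 1$.

The parameter space $\Theta_s$ consists of the strictly positive distributions satisfying $Y_1\perp\!\!\!\perp Y_3|Y_2$. Each has a unique expression

$$\theta(i,j,k)=p(Y_1=i)\,A_{ij}\,B_{jk},$$

where $A=p(Y_2|Y_1)$ and $B=p(Y_3|Y_2)$ are positive stochastic matrices of sizes $r_1\times r$ and $r\times r_3$. Hence $\Theta_s$ has dimension $t=r(r_1+r_3-1)-1$. Let $\Theta_m$ be the set of margins $p(Y_1,Y_3)$ of these distributions. Admitting zero probabilities does not change Theorem 1 below, as we check in the appendix.

A positive margin specifies $p(Y_1)$ and the stochastic matrix $M=p(Y_3|Y_1)$, which has the same rank as the margin. Its *unidentifiable space*, the set of points of $\Theta_s$ having that margin, is therefore

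$$U=\{(A,B):\ A,B\text{ positive and stochastic},\ AB=M\}.$$

**Definition 1** (Settimi and Smith 1998) The margin is *regular* if $M=AB$ for some stochastic $A$ and $B$ of the sizes above, at least one of which is positive.

The following example shows that the rank of the margin matters.

**Example 1** Take $r_1=r_3=3$, $r=2$ and the uniform margin, which has rank one. If both rows of $B$ are uniform then $AB=M$ for every stochastic $A$. The margin is regular, yet $U$ has dimension at least $3$, whereas $r(r-1)=2$. This family is also visible in Section 4.2 of Settimi and Smith (1998). □

A regular margin has rank at most $r$, and the theorem concerns those of rank exactly $r$.

**Theorem 1** *The unidentifiable space of a regular margin of rank $r$ is a smooth manifold of dimension $r(r-1)$.*

**Proof** Label the states of $Y_1$ so that the first $r$ rows of $M$ are linearly independent. Call this block $N$ and write $M=CN$. The first $r$ rows of $C$ form the identity matrix, and $C\mathbf 1=CN\mathbf 1=\mathbf 1$.

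Given $(A,B)\in U$, let $X$ consist of the first $r$ rows of $A$. Then $XB=N$, so $X$ is invertible and the rows of $B$ are independent. Cancelling $B$ in $AB=CN=CXB$ gives

$$A=CX,\qquad B=X^{-1}N. \tag{1}$$

Conversely, if $X$ is invertible and $X\mathbf 1=\mathbf 1$, the matrices (1) have unit row sums and product $M$, and $X$ is the top block of $A$. So $U$ is the graph of a smooth function on

$$\{X:\ X\mathbf 1=\mathbf 1,\ \det X\neq0,\ CX>0,\ X^{-1}N>0\}. \tag{2}$$

This is an open subset of the affine space $X\mathbf 1=\mathbf 1$, which has dimension $r(r-1)$.

It remains to see that $U$ is not empty. Take $A,B$ as in Definition 1, and a positive stochastic matrix $S$ close to the identity. Then $S^{-1}$ has unit row sums and is also close to the identity. Since $AB=M>0$, no row of $A$ and no column of $B$ is zero, so $AS>0$ and $SB>0$. Hence $U$ contains $(AS,S^{-1}B)$ if $B>0$, and $(AS^{-1},SB)$ if $A>0$. □

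## 3 Two further uses of the coordinates

Nothing in this section is needed for Theorem 1. We use the same coordinates to show that its rank condition loses nothing, and to recover the form of the result used in model selection.

### 3.1 Margins of lower rank

**Theorem 2** *The unidentifiable space of a regular margin of rank less than $r$ has dimension greater than $r(r-1)$.*

**Proof** The last paragraph of the preceding proof did not use the rank, so there is a point $(A_0,B_0)\in U$. One of its factors has rank $a<r$, since otherwise their product would have rank $r$. The ranks of $A_0$ and $B_0$ are those of the tables $p(Y_1,Y_2)$ and $p(Y_2,Y_3)$. Exchanging $Y_1$ and $Y_3$ if necessary, we may therefore suppose that $A_0$ has rank $a$.

Label the states so that the leading $a\times a$ block of $A_0$ is invertible. Let $X_0$ consist of the first $a$ rows of $A_0$, and write $A_0=CX_0$ and $N=X_0B_0$. Then $M=CN$, both $C$ and $N$ have unit row sums, and the top block of $C$ is the identity.

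Choose any $X=(X_1\ X_2)$ near $X_0$, with $X_1$ square, and any $W$ near the last $r-a$ rows of $B_0$, subject only to $X\mathbf 1=\mathbf 1$ and $W\mathbf 1=\mathbf 1$. Put

$$A=CX,\qquad B=\begin{pmatrix}X_1^{-1}(N-X_2W)\\ W\end{pmatrix}.$$

Then $XB=N$, so $AB=M$. Clearly $A\mathbf 1=\mathbf 1$, and $B\mathbf 1=\mathbf 1$ because $(N-X_2W)\mathbf 1=\mathbf 1-X_2\mathbf 1=X_1\mathbf 1$. The pair is near $(A_0,B_0)$, so it is positive and lies in $U$. Since $X$ and $W$ are blocks of $A$ and $B$, these pairs form a manifold of dimension

$$a(r-1)+(r-a)(r_3-1)=r(r-1)+(r-a)(r_3-r)>r(r-1).\qquad\square$$

### 3.2 The marginal space

Settimi and Smith also regard the unidentifiable dimension as the difference $t-\dim\Theta_m$, and Kočka and Zhang (2002) quote the theorem in that form. This version needs no rank condition.

**Corollary 1** *The space $\Theta_m$ has dimension $t-r(r-1)$. Its margins of rank less than $r$ form a subset of smaller dimension.*

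**Proof** For a margin of rank $a\le r$, write $M=CN$ with $N$ consisting of $a$ independent rows of $M$. There are finitely many choices for the positions of these rows. For each choice the margin is parametrised by $p(Y_1)$, by $N$, and by the other $r_1-a$ rows of $C$. Allowing for unit row sums, the number of coordinates is

$$(r_1-1)+a(r_3-1)+(r_1-a)(a-1)=a(r_1+r_3-a)-1.$$

This increases strictly with $a\le r$, and equals $t-r(r-1)$ at $a=r$.

For $a=r$, a positive margin belongs to $\Theta_m$ exactly when the set (2) is not empty, which is an open condition on these coordinates. It is met by any product of positive stochastic matrices $A,B$ of rank $r$. Hence the bound is attained. □

## 4 An example with a binary hidden variable

Let $r=2$ and let $M>0$ have rank two. The convex hull of its rows is a segment, and we take the two endpoints as the rows of $N$, so that $C\ge0$. The coordinates are

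$$x=p(Y_2=1|Y_1=1),\qquad y=p(Y_2=1|Y_1=2).$$

The condition $CX>0$ says that $0<x,y<1$, and (1) gives

$$B=\frac1{x-y}\begin{pmatrix}1-y&x-1\\-y&x\end{pmatrix}N.$$

Let $\alpha<1<\beta$ be the least and greatest of the ratios $N_{1k}/N_{2k}$. The part of $U$ with $x>y$ is the open quadrilateral

$$y>0,\qquad x<1,\qquad x>\beta y,\qquad 1-x<\alpha(1-y).$$

The part with $x<y$ is its image under $(x,y)\mapsto(1-x,1-y)$, which exchanges the hidden states. These two pieces exhibit the flat ridges and the aliasing described by Settimi and Smith.

## 5 Conclusions

At a regular margin the unidentifiable space has dimension $r(r-1)$ if and only if the margin has rank $r$. What the data leave undetermined is then the distribution of $Y_2$ at $r$ states of $Y_1$, each contributing $r-1$ parameters. At margins of lower rank we have given only a lower bound for the dimension.

In the coordinates $(p(Y_1),C,N,X)$ the likelihood does not involve $X$, a separation of the kind exploited by Gustafson (2005). The conditional prior of $X$ given the other coordinates is therefore never updated. On the other hand, outside knowledge of those $r$ distributions identifies the whole model through (1).

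## Appendix

### A1 Dimension

All the sets considered are semialgebraic, and the dimension of such a set is the largest dimension of a manifold contained in it. Corollary 1 uses two standard facts: the dimension of a finite union is the largest dimension of its members, and a polynomial map does not increase dimension (Bochnak et al. 1998, Section 2.8).

### A2 Zero probabilities

Suppose that joint distributions with zero cells are admitted as explanations of a positive regular margin of rank $r$. Every hidden state must have positive probability, or the rank would be smaller, so each explanation still determines a unique stochastic pair $(A,B)$. The derivation of (1) is unchanged, and the two positivity conditions in (2) become weak inequalities. The resulting set contains (2) and lies in the same affine space, so its dimension is again $r(r-1)$.

Suppose next that the regular margin itself has zeros, and delete any states of $Y_1$ of probability zero. If $B>0$ then $AB>0$. If $A>0$, a zero entry of $AB$ forces a zero column of $B$, and so a state of $Y_3$ of probability zero. Deleting these states too leaves a positive regular margin with the same rank and the same explanations. The proof of Theorem 1 applies to it, since that proof does not use the strict inequality $r<\min(r_1,r_3)$.
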